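# Performance Limits of Asymmetric Regularization in Multitask Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion LMS is derived from a Nash game, so that two neighbors may regularize toward each other with different strengths. We determine how much this freedom can lower the steady-state network mean-square deviation (MSD). The nodes form a $d$-dimensional periodic lattice, have identical white data statistics, and estimate a field with bounded second derivatives. The weights are fixed and nonnegative, and measurements are not exchanged. Let $\lambda$ be the non-cooperative MSD divided by the squared curvature bound. For large $\lambda$, the best worst-case MSD, relative to the non-cooperative one, has order $\lambda^{-1/3}(\log\lambda)^{4/9}$ for $d=2$, $\lambda^{-5/13}(\log\lambda)^{4/13}$ for $d=3$, and $\lambda^{-(d+2)/(d+10)}$ for $d\ge4$. For every $d\ge2$, this order lies strictly between those of the best symmetric weights and of a centralized average. The lower bounds hold for every graph and step-size when the lattice side is at least $\lambda^{d+1}$. Explicit short-range weights attain them when the side is a power of two and the step-size is sufficiently small at fixed $\lambda$.

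## I. Introduction

In a multitask network, the nodes estimate distinct but related parameter vectors from streaming data. Chen, Richard and Sayed [1] coupled neighboring estimates through quadratic penalties. They observed that a single global cost makes the penalties symmetric, and replaced it by a Nash equilibrium problem in order to allow asymmetric weights. Their analysis evaluates the MSD for given weights. It leaves open what the best weights achieve, and therefore how much the game formulation can add.

Subsequent work treated asynchronous networks [2] and ordinary diffusion LMS in a multitask environment [3]. Spectral expressions for the bias and variance under a given symmetric Laplacian appear in [4], [5], and the Laplacian is learned from data in [6]. In statistics, batch Laplacian smoothing with prescribed symmetric weights is minimax optimal over first-order Sobolev classes in dimensions up to three [7], [8]. The closest lower bounds that we know of are those of Bamieh *et al.* [9] for noisy consensus on a torus. They rely on Fourier analysis and require local, translation-invariant feedback. Asymmetric weights are known to accelerate consensus on lattices [10], so restrictions on the weights can matter.

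In this paper, we optimize over all nonnegative weights on all graphs, for a homogeneous lattice and a field of bounded curvature. Table I gives the result.

**Table I.** Order of the worst-case MSD relative to non-cooperative LMS. The two middle columns are optimal under the conditions of Theorems 1 and 2.

| $d$ | Symmetric weights, $\Phi_d^{\rm bal}(\lambda)$ | Arbitrary weights, $\Phi_d(\lambda)$ | Centralized average |
|---|---|---|---|
| $1$ | $\lambda^{-1/5}$ | $\lambda^{-1/5}$ | $\lambda^{-1/5}$ |
| $2$ | $\lambda^{-1/3}(\log\lambda)^{2/3}$ | $\lambda^{-1/3}(\log\lambda)^{4/9}$ | $\lambda^{-1/3}$ |
| $3$ | $\lambda^{-1/3}$ | $\lambda^{-5/13}(\log\lambda)^{4/13}$ | $\lambda^{-3/7}$ |
| $\ge4$ | $\lambda^{-1/3}$ | $\lambda^{-(d+2)/(d+10)}$ | $\lambda^{-d/(d+4)}$ |

The model is invariant under translations, yet for $d\ge2$ no translation-invariant design is optimal in order. For $d\ge3$, the improvement in order also disappears if all nodes must have the same total weight, which is the normalization adopted in [1].

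The proofs interpret the weights as the jump rates of a random walk. We test this walk with convex functions, as in the discrete Aleksandrov maximum principle [11], [12]. In the plane, we also use the dual form of a known inequality from entropic optimal transport [13].

The paper is organized as follows. Section II describes the model. Section III states the results and expresses the MSD through the random walk. Section IV proves the lower bounds, and Section V constructs matching weights. Section VI concludes.

## II. Network model and multitask learning

We use the following notation.

- $|\cdot|$ and $\|\cdot\|$ are Euclidean norms, and $e_1,\dots,e_d$ are the unit vectors of $\mathbb Z^d$.
- $x\lesssim y$ means $x\le Cy$, where $C$ depends only on $d$. We write $x\asymp y$ if $x\lesssim y\lesssim x$.
- Probability distributions are row vectors, and $\nu(f)=\sum_k\nu(k)f(k)$.

The $N=M^d$ nodes are the points of the torus $\mathbb T_M=(\mathbb Z/M\mathbb Z)^d$. Node $k$ observes
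$$y_k(n)=x_k^\top(n)\,w_k^\star+z_k(n),\qquad w_k^\star\in\mathbb R^L. \tag{1}$$

**Assumption 1** (Homogeneous independent data). The regressors $x_k(n)$ are i.i.d. over $k$ and $n$, with zero mean, covariance $I_L$, and $\beta=E\|x_k(n)\|^4<\infty$. The noises $z_k(n)$ are i.i.d., independent of the regressors, with zero mean and variance $\sigma^2>0$.

**Assumption 2** (Bounded curvature). We have $w_k^\star=f(k)$ for some $f\in\mathcal F_\kappa$. This class consists of the $C^2$ maps $f:\mathbb R^d\to\mathbb R^L$ that have period $M$ in each coordinate and satisfy $\|\partial_u^2f\|\le\kappa$ for every unit vector $u$.

The multitask diffusion LMS of [1, Algorithm 3] starts from $w_k(0)=0$ and iterates
$$w_k(n+1)=w_k(n)+\mu\big(y_k(n)-x_k^\top(n)w_k(n)\big)x_k(n)+\mu\sum_{\ell\ne k}q_{k\ell}\big(w_\ell(n)-w_k(n)\big). \tag{2}$$
Here $q_{k\ell}\ge0$ stands for the product $\eta\rho_{k\ell}$ of [1]. Any two nodes may be linked, regardless of their distance. Let $q_k=\sum_{\ell\ne k}q_{k\ell}$. We distinguish two special classes of weights.

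- **Balanced weights:** $q_k=\sum_{\ell\ne k}q_{\ell k}$ for all $k$. This class contains all symmetric weights and all translation-invariant weights.
- **Normalized weights:** $q_k=\eta$ for all $k$, for some $\eta\ge0$.

## III. Problem formulation

### A. Performance measure and main results

Define
$$\zeta=\sup_{f\in\mathcal F_\kappa}\ \limsup_{n\to\infty}\frac1N\sum_kE\|w_k(n)-w_k^\star\|^2,\qquad \zeta_0=\frac{\mu\sigma^2L}{2},\qquad \lambda=\frac{\zeta_0}{\kappa^2}.$$
The quantity $\zeta_0$ is the small-step MSD of non-cooperative LMS. We compare designs at equal $\mu$, because a mean error common to all nodes is multiplied by $1-\mu$ at each iteration, whatever the weights.

**Theorem 1** (Lower bounds). *Let Assumptions 1 and 2 hold. There is $\lambda_0(d)$ such that, if $\lambda\ge\lambda_0(d)$ and $M\ge\lambda^{d+1}$, then for every $\mu>0$:*

1. *all nonnegative weights satisfy $\zeta\gtrsim\zeta_0\Phi_d(\lambda)$;*
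2. *balanced weights satisfy $\zeta\gtrsim\zeta_0\Phi_d^{\rm bal}(\lambda)$;*
3. *normalized weights satisfy $\zeta\gtrsim\zeta_0\lambda^{-1/3}$.*

**Theorem 2** (Matching designs). *Let Assumptions 1 and 2 hold. Fix $\lambda\ge\lambda_0(d)$, and let $M\ge\lambda$ be a power of two. There are $\mu_0=\mu_0(d,\lambda,L,\beta)>0$ and a periodic pattern of weights, depending only on $d$ and $\lambda$, such that*
$$\zeta\lesssim\zeta_0\Phi_d(\lambda)$$
*for all $(\mu,\sigma^2,\kappa)$ with ratio $\lambda$ and $\mu\le\mu_0$. Linked nodes differ by at most two in each coordinate. Under the same conditions, uniform nearest-neighbor weights, which are symmetric and normalized, give $\zeta\lesssim\zeta_0\Phi_d^{\rm bal}(\lambda)$.*

For comparison, a fusion center can average the non-cooperative estimates over a cube of radius $r$ around each node. For small $\mu$, its MSD is $\lesssim\kappa^2r^4+\zeta_0r^{-d}$. Optimizing over $r$ gives the last column of Table I, which is the classical nonparametric rate.

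Both theorems follow from a bias–variance tradeoff of the same kind. We show that, at squared bias of order $\kappa^2r^4$, the factor $r^{-d}$ must be replaced by
$$\omega_d^{\rm bal}(r)=\begin{cases}r^{-1},&d=1,\\ r^{-2}\log r,&d=2,\\ r^{-2},&d\ge3,\end{cases}\qquad
\omega_d(r)=\begin{cases}r^{-1},&d=1,\\ r^{-2}(\log r)^{2/3},&d=2,\\ r^{-5/2}(\log r)^{1/2},&d=3,\\ r^{-1-d/2},&d\ge4,\end{cases}$$
for balanced and arbitrary weights, respectively. For $d\ge4$, $\omega_d$ is the geometric mean of the balanced and centralized factors. If $r$ solves
$$r^4=\lambda\,\omega_d(r), \tag{3}$$
then $\omega_d(r)\asymp\Phi_d(\lambda)$. The same relation links $\omega_d^{\rm bal}$ and $\Phi_d^{\rm bal}$.

### B. Random walk representation

Let $(Qf)_k=\sum_\ell q_{k\ell}(f_k-f_\ell)$. Then $P_t=e^{-tQ}$ is the transition matrix of the walk $X_t$ that jumps from $k$ to $\ell$ at rate $q_{k\ell}$. Let $T$ be an independent exponential time of mean one. The law of $X_T$, started at $k$, is row $k$ of
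$$S=(I+Q)^{-1}=\int_0^\infty e^{-t}P_t\,dt.$$
Set
$$v_k=\int_0^\infty2e^{-2t}\|P_t(k,\cdot)\|^2dt,\qquad V=\frac1N\sum_kv_k.$$
Since $P_t(k,k)\ge e^{-q_kt}$, we have $1/(1+q_k)\le v_k\le1$.

The error $\tilde w(n)=w(n)-w^\star$ satisfies
$$\tilde w(n+1)=(B\otimes I_L)\tilde w(n)-\mu(Q\otimes I_L)w^\star+\mu g(n), \tag{4}$$
where $B=I-\mu(I+Q)$ and $g_k=x_kz_k-(x_kx_k^\top-I_L)\tilde w_k$. The $g(n)$ are martingale differences. Their covariance is block diagonal, and
$$\sigma^2I\preceq\operatorname{Cov}g(n)\preceq\big(\sigma^2+\beta\max_kE\|\tilde w_k(n)\|^2\big)I. \tag{5}$$

If $B$ is stable, $E\tilde w(n)$ tends to $((S-I)\otimes I_L)w^\star$. Moreover, $K=\mu\sum_{j\ge0}B^j(B^j)^\top$ solves
$$(I+Q)K+K(I+Q)^\top=I+\mu(I+Q)K(I+Q)^\top,$$
so that
$$K=\int_0^\infty e^{-2t}P_t\big[I+\mu(I+Q)K(I+Q)^\top\big]P_t^\top dt. \tag{6}$$

The lower bounds use only $2d$ scalar fields of unit curvature:
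$$(M/2\pi)^2\cos(2\pi k_i/M),\qquad (M/2\pi)^2\sin(2\pi k_i/M),\qquad i=1,\dots,d. \tag{7}$$
Let $b$ be the average of $N^{-1}\|f-Sf\|^2$ over these fields.

**Lemma 1** (Bias and variance). *For every $\mu>0$, we have $\zeta/\zeta_0\ge b/\lambda+V$.*

*Proof.* By (4) and (5),
$$\operatorname{Cov}\tilde w(n)\succeq\mu^2\sigma^2\sum_{j<n}B^j(B^j)^\top\otimes I_L.$$
If $B$ is not stable, the trace diverges. Otherwise, (6) gives $K_{kk}\ge v_k/2$, so the limiting network variance is at least $\zeta_0V$ for every field. One of the fields (7), multiplied by $\kappa$ and by a unit vector of $\mathbb R^L$, has squared bias at least $\kappa^2b$. ∎

## IV. Mean-square error lower bounds

This section proves the following tradeoff.

**Proposition 1** (Variance at a given bias). *Let $r\ge r_0(d)$, $M\ge r^{3d+4}$ and $b\le r^4$. Then $V\gtrsim\omega_d(r)$. Balanced weights satisfy $V\gtrsim\omega_d^{\rm bal}(r)$, and normalized weights satisfy $V\gtrsim r^{-2}$.*

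Its hypotheses are in force throughout Sections IV-A to IV-D.

### A. Consequences of a small bias

We first find a nearly stationary distribution under which the walk is nearly a martingale.

**Lemma 2** (Localization). *One can choose an origin, identify $\mathbb T_M$ with $\mathbb Z^d\cap(-M/2,M/2]^d$, and find a distribution $\nu$ such that:*

- (a) *$\nu P_t\le e^{2t}\nu$ entrywise for all $t\ge0$;*
- (b) *$\sum_k\nu(k)|k|^2\lesssim r^2$;*
- (c) *$\sum_k\nu(k)\,|E_kX_t-k|\lesssim r^{-2}$ for $t\le1$;*
- (d) *$\|\nu\|^2\lesssim V$ and $\sum_ke^{-|k|/r}v_k\lesssim r^dV$;*
- (e) *$\max_k\nu(k)\lesssim r^{-d}$ if the weights are balanced.*

*Proof.* Define
$$\iota(k)=\frac M{2\pi}\big(e^{2\pi\mathrm ik_j/M}\big)_{j\le d}\in\mathbb C^d,\qquad \delta=\iota-S\iota.$$
The hypothesis $b\le r^4$ gives $N^{-1}\sum_k|\delta(k)|^2\lesssim r^4/M^2$.

The map $\iota$ has constant norm and preserves torus distances up to constants. Hence
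$$\varrho_k:=E_k\operatorname{dist}(X_T,k)^2\lesssim E_k|\iota(X_T)-\iota(k)|^2=2\operatorname{Re}\langle\iota(k),\delta(k)\rangle\lesssim M|\delta(k)|.$$
The network average of $\varrho_k$ is therefore $\lesssim r^2$. By Markov's inequality for a uniformly random origin, some origin satisfies all three bounds
$$\sum_ke^{-|k|/r}v_k\lesssim r^dV,\qquad \sum_{|k|\le r}\varrho_k\lesssim r^{d+2},\qquad \sum_{|k|\le r^6}|\delta(k)|^2\lesssim\frac{r^{6d+4}}{M^2}\le r^{-4}. \tag{8}$$

Let $\nu_0$ be uniform on $\{|k|\le r\}$, and put
$$\nu=\int_0^\infty2e^{-2t}\nu_0P_t\,dt,\qquad \nu_1=\nu_0S.$$
Property (a) follows by shifting the integration variable. By (8), $\nu_1(|\cdot|^2)\lesssim r^2$, and $\nu\le2\nu_1$ gives (b). Convexity gives $\|\nu\|^2\le\sum_k\nu_0(k)v_k$, so (d) follows from (8). For balanced weights, $P_t$ is doubly stochastic, which gives (e).

It remains to prove (c). Since $S^2=\int_0^\infty te^{-t}P_t\,dt$, Hölder's inequality yields
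$$\nu_1S(|\cdot|^{3/2})=E_{\nu_0}\big[T|X_T|^{3/2}\big]\lesssim r^{3/2}.$$
Also $|\delta(k)|\le|k|+E_k|X_T|$, so $\nu_1(|\delta|^{3/2})\lesssim r^{3/2}$. We split at $|k|=r^6$, using (8) inside and Hölder's inequality outside:
$$\nu_1(|\delta|)\lesssim r^{-2}+r\,\nu_1\{|k|>r^6\}^{1/3}\lesssim r^{-2}.$$
Since $QS\iota=\delta$, we have
$$P_t\iota-\iota=P_t\delta-\delta-\int_0^tP_u\delta\,du.$$
Together with (a), this gives $\nu(|P_t\iota-\iota|)\lesssim r^{-2}$ for $t\le1$. Finally, $|\operatorname{Im}\iota(k)-k|\lesssim|k|^2/M$. The mean of this error under $\nu$ or $\nu P_t$ is $\lesssim r^2/M\le r^{-2}$. ∎

From now on, $X_0$ has law $\nu$, $t\le1$, and $s=tr^2$.

**Lemma 3** (Convex test functions). *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex with Lipschitz constant $\lesssim r$. Choose subgradients $p_k\in\partial\varphi(k)$, and set $D(\ell,k)=\varphi(\ell)-\varphi(k)-p_k^\top(\ell-k)$. Then*
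$$E\,D(X_t,X_0)\lesssim s+1/r.$$

*Proof.* Subtracting a supporting affine function at the origin leaves $D$ unchanged. We may thus assume $0\le\varphi(k)\lesssim r|k|$. By (a) and (b),
$$E\varphi(X_t)-E\varphi(X_0)\le(e^{2t}-1)E\varphi(X_0)\lesssim tr^2.$$
By (c), the linear term contributes $\lesssim r\cdot r^{-2}$. ∎

The Hessian of $\varphi(x)=r\sqrt{r^2+|x|^2}$ is at least $(1+|x|/r)^{-3}I$. Lemma 3 therefore gives
$$E\,\frac{|X_t-X_0|^2}{\big(1+(|X_0|+|X_t|)/r\big)^3}\lesssim s+\frac1r. \tag{9}$$
Since $E(|X_0|+|X_t|)\lesssim r$, Jensen's inequality implies
$$E\log\big(1+|X_t-X_0|^2/s\big)\lesssim1\qquad(s\ge1). \tag{10}$$

### B. An entropy bound on the variance

Introduce the entropies
$$H=-E\log\nu(X_0),\qquad h_t=-E\log P_t(X_0,X_t).$$
By Jensen's inequality and (b),
$$\sum_ke^{-|k|/r}\|P_t(k,\cdot)\|^2\ge E\left[\frac{e^{-|X_0|/r}P_t(X_0,X_t)}{\nu(X_0)}\right]\gtrsim e^{H-h_t}.$$
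Integrating over $t$ and using (d), we obtain the first of the two inequalities
$$r^{d+2}V\gtrsim\int_1^{r^2}e^{H-h_t}\,ds,\qquad e^H\ge\frac1{\|\nu\|^2}\gtrsim\frac1V. \tag{11}$$
The second also follows from Jensen's inequality and (d).

To bound $h_t$, we use Gibbs' inequality: for any positive kernel $u$,
$$h_t\le E\log\sum_\ell u(X_0,\ell)-E\log u(X_0,X_t). \tag{12}$$
With $u(k,\ell)=(1+|\ell-k|^2/s)^{-d}$, (10) gives
$$h_t\le\tfrac d2\log s+C\qquad(s\ge1). \tag{13}$$
The same argument with (b) gives $H\le d\log r+C$. These estimates settle all but two cases of Proposition 1.

*Balanced weights.* By (e), $e^H\gtrsim r^d$. Hence
$$V\gtrsim r^{-2}\int_1^{r^2}s^{-d/2}ds\asymp\omega_d^{\rm bal}(r).$$

*Normalized weights.* Suppose $\eta\ge1$ and take $t=1/\eta$. With probability $1/e$, the walk makes exactly one jump by time $t$, and then $|X_t-X_0|\ge1$. For a large constant $C$, the event $|X_0|+|X_t|>Cr$ has probability at most $1/(2e)$. Thus (9) gives $1\lesssim r^2/\eta+1/r$, so $\eta\lesssim r^2$ for large $r$. This also holds if $\eta<1$. Therefore $V\ge1/(1+\eta)\gtrsim r^{-2}$.

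*Arbitrary weights.* By (b), half of the mass of $\nu$ lies on $\lesssim r^d$ nodes. Hence $V\gtrsim\|\nu\|^2\gtrsim r^{-d}$, which settles $d=1$. Restricting (11) to $1\le s\le2$ gives, in every dimension,
$$V\gtrsim r^{-1-d/2}. \tag{14}$$
This settles $d\ge4$.

### C. Three-dimensional networks

For $d=2,3$, we adapt the test function to $\nu$. Let $\Omega=[0,r]^d$. We use the following semi-discrete transport theorem [14]. For any finitely supported distribution $\nu$ on $\mathbb R^d$, there are numbers $c_k$, $k\in\operatorname{supp}\nu$, such that the cells
$$W_k=\{p\in\Omega:\ k^\top p-c_k=\psi(p)\},\qquad \psi(p)=\max_{\ell\in\operatorname{supp}\nu}(\ell^\top p-c_\ell),$$
have volume $r^d\nu(k)$. These convex cells partition $\Omega$ up to null sets.

Set
$$\varphi(x)=\max_{p\in\Omega}\big(x^\top p-\psi(p)\big),\qquad \Gamma(x,p)=\varphi(x)+\psi(p)-x^\top p.$$
The function $\varphi$ is convex with Lipschitz constant $\lesssim r$, and $\Gamma\ge0$ on $\mathbb R^d\times\Omega$. Since $\varphi(k)=c_k$, we have
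$$\Gamma(x,p)=\varphi(x)-\varphi(k)-p^\top(x-k)\qquad(p\in W_k). \tag{15}$$
In particular, $W_k\subset\partial\varphi(k)$.

Now let $d=3$. By John's theorem, $W_k$ contains an ellipsoid $\{p_k+F_k\xi:|\xi|\le1\}$, where $F_k$ is symmetric positive definite and $\det F_k\gtrsim r^3\nu(k)$. Expression (15) is nonnegative throughout this ellipsoid, so $\Gamma(\ell,p_k)\ge|F_k(\ell-k)|$. Lemma 3 gives
$$E|F_{X_0}(X_t-X_0)|\lesssim s\qquad(s\ge1). \tag{16}$$

We claim that, for $a\ge1$,
$$\#\{\xi\in\mathbb Z^3:|\xi|^2+|F_k\xi|\le a\}\lesssim a\left(1+\frac{a^4}{\det F_k}\right). \tag{17}$$
If the set lies in a plane, it projects injectively onto some coordinate plane and has $\lesssim a$ points. Otherwise, it contains three independent integer vectors, whose determinant is at least one in absolute value. Hadamard's inequality then gives $\det F_k\le a^3$, and the trivial count $\lesssim a^{3/2}$ proves (17).

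Apply (12) with
$$u(k,k+\xi)=\big(1+(|\xi|^2+|F_k\xi|)/s\big)^{-6}.$$
Summing (17) over the shells $a=2^js$ gives
$$\sum_\ell u(k,\ell)\lesssim s\left(1+\frac{s^4}{r^3\nu(k)}\right).$$
By (10) and (16), $-E\log u(X_0,X_t)\lesssim1$. Consequently,
$$h_t-H\le\log s+E\log\big(\nu(X_0)+s^4r^{-3}\big)+C\le\log s+\log\big(\|\nu\|^2+s^4r^{-3}\big)+C.$$
For $1\le s\le r^{1/8}$, (14) gives $s^4r^{-3}\le r^{-5/2}\lesssim V$. On this range, $e^{H-h_t}\gtrsim1/(sV)$. Then (11) yields $r^5V^2\gtrsim\log r$, as required.

### D. Planar networks

The next inequality is a dual form of the bound obtained by dropping the Fisher information from the dynamical formula for entropic transport [13, Eq. (4)]. We give a direct proof in the manner of Stein's complex interpolation.

**Lemma 4** (Kernel bound). *Let $d=2$ and $s>0$. Let $f\in L^2(\mathbb R^2)$ have bounded support, and let $g\in L^2(\Omega)$. Then*
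$$\left|\iint f(x)g(p)e^{-\Gamma(x,p)/s}\,dx\,dp\right|\le2\pi s\,\|f\|_2\|g\|_2.$$

*Proof.* The function $\Psi(z)=z\iint fg\,e^{-z\Gamma}$ is entire. Since $\Gamma\ge0$, it grows at most linearly on $\operatorname{Re}z\ge0$.

For imaginary $z$, the factors $e^{-z\varphi(x)}$ and $e^{-z\psi(p)}$ have modulus one, and $e^{zx^\top p}$ is a Fourier kernel. Plancherel's theorem gives $|\Psi(z)|\le2\pi\|f\|_2\|g\|_2$ there. The Phragmén–Lindelöf principle extends this bound to the half-plane. Take $z=1/s$. ∎

Let $r\le s\le r^{3/2}$. Given $(X_0,X_t)=(k,\ell)$, draw $Y$ uniformly from the unit square centered at $\ell$, and independently draw $\Pi$ uniformly from $W_k$. The joint density of $(Y,\Pi)$ equals $P_t(k,\ell)/r^2$ on this product set. Its differential entropy is thus $h_t+2\log r$.

Replacing $Y$ by $X_t$ changes $\Gamma(Y,\Pi)$ by $\lesssim r$. By (15) and Lemma 3, with $p_k$ the centroid of $W_k$,
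$$E\,\Gamma(Y,\Pi)\lesssim s+r\lesssim s.$$

Let $f=\sqrt{\nu(\ell)}$ on the unit square centered at $\ell$, and let $g=1/r$ on $\Omega$. Both functions have unit norm. Gibbs' inequality with reference function $fg\,e^{-\Gamma/s}$, together with Lemma 4, gives
$$h_t+2\log r\le\log s-\tfrac12E\log\nu(X_t)+\log r+C.$$
By (a), $-E\log\nu(X_t)\le e^{2t}H$. This is at most $H+C$, because $t\le r^{-1/2}$ and $H\lesssim\log r$. Hence
$$e^{H-h_t}\gtrsim\frac{r\,e^{H/2}}s\gtrsim\frac r{s\sqrt V}.$$
Integrating over $r\le s\le r^{3/2}$ in (11) gives $r^3V^{3/2}\gtrsim\log r$. This completes the proof of Proposition 1. ∎

### E. Steady-state MSD

*Proof of Theorem 1.* Let $r$ solve (3). For large $\lambda$, we have $r\ge r_0(d)$ and $r^4\le\lambda$, so $M\ge r^{3d+4}$. If $b>r^4$, then $b/\lambda>\omega_d(r)$. Otherwise, Proposition 1 gives $V\gtrsim\omega_d(r)$. In both cases,
$$b/\lambda+V\gtrsim\Phi_d(\lambda), \tag{18}$$
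and Lemma 1 proves the first claim. The other two follow by replacing $\omega_d(r)$ with $\omega_d^{\rm bal}(r)$ or $r^{-2}$. ∎

If $L\ge2d$, the fields (7), multiplied by $\kappa$, can be placed in distinct entries of a single field in $\mathcal F_\kappa$. Theorem 1 then holds for that one field, even if the weights are tuned with full knowledge of it.

The bounds also cover the adapt-then-combine strategies of [3], [4] without measurement exchange.

**Corollary 1** (Arbitrary combination matrices). *Replace (2) by a local LMS step, with output $\hat w_k$, followed by the combination $w_k=\sum_\ell a_{\ell k}\hat w_\ell$, where $A=(a_{\ell k})$ is nonnegative and left-stochastic. Under the hypotheses of Theorem 1, and for $\mu\le1/\lambda$, we have $\zeta\gtrsim\zeta_0\Phi_d(\lambda)$. If $A$ is doubly stochastic, then $\zeta\gtrsim\zeta_0\Phi_d^{\rm bal}(\lambda)$.*

*Proof.* The mean converges to $S_Aw^\star$, where $S_A=\mu\sum_{j\ge1}(1-\mu)^{j-1}(A^\top)^j$. As in Lemma 1, the variance is at least $\zeta_0V_A$, where
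$$V_A=2\mu\sum_{j\ge1}(1-\mu)^{2j-2}\alpha_j,\qquad \alpha_j=\|A^j\|_F^2/N\le1.$$

Take $Q=\frac{1-\mu}\mu(I-A^\top)$, which is balanced if $A$ is doubly stochastic. Then $I-S=(1-\mu)(I-S_A)$, so the worst-case squared bias is at least $\kappa^2b$.

The matrix $P_t$ is a Poisson mixture of powers of $A^\top$. By convexity,
$$V\le\sum_{j\ge0}\chi_j\alpha_j,\qquad \chi_j=\frac{2\mu}{1+\mu}\Big(\frac{1-\mu}{1+\mu}\Big)^j.$$
For $\mu\le1/2$ and $1\le j\le\mu^{-2}$, we have $(1-\mu^2)^{-j}\le4$, and hence $\chi_j\le8\mu(1-\mu)^{2j}$. The remaining $\chi_j$ sum to at most $2\mu+e^{-2/\mu}\le3\mu$. Thus $V\le4V_A+3/\lambda$. Since $\lambda\Phi_d(\lambda)\to\infty$, the claims follow from (18) and its balanced version, after enlarging $\lambda_0(d)$. ∎

## V. Weight designs that attain the bounds

### A. Periodic centered weights

Let $R$ be a large power of two that divides $M$. We define $R$-periodic weights on $\mathbb Z^d$ and reduce them modulo $M$. In all our designs, linked nodes differ by at most two in each coordinate, and the weights are *centered*:
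$$\sum_\ell q_{k\ell}(\ell-k)=0\quad\text{for all }k.$$
The walk on $\mathbb Z^d$ is then a martingale. For this walk, put $m_k=E_k|X_T-k|^2$. Let $\bar q=\max_kq_k$.

**Lemma 5** (MSD of centered designs). *If $\mu L\beta(1+2\bar q)^3\le1/2$, then*
$$\frac\zeta{\zeta_0}\lesssim V+\frac1\lambda\Big(1+\frac1N\sum_km_k^2\Big).$$

*Proof.* Since $\beta\ge1$, the matrix $B$ is nonnegative with row sums $1-\mu$. It is therefore stable, and the entries of $K$ lie in $[0,1]$. By (6) and $v_k\ge1/(1+\bar q)$,
$$K_{kk}\le\tfrac12v_k+\tfrac12\mu(1+2\bar q)^2\le v_k.$$
By Taylor's formula, the limiting bias $E_kf(X_T)-f(k)$ has norm at most $\kappa m_k/2$. Also $m_k\le4d\bar q$.

Now expand the covariance of (4) and apply the upper bound in (5). The past values of $\max_\ell E\|\tilde w_\ell\|^2$ enter $E\|\tilde w_k(n)\|^2$ with total coefficient at most $\mu L\beta K_{kk}\le1/2$. This maximum is therefore bounded in time. If $\epsilon$ denotes its upper limit, then
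$$\limsup_nE\|\tilde w_k(n)\|^2\le\tfrac14\kappa^2m_k^2+2\zeta_0v_k+\mu L\beta\,v_k\epsilon.$$
Maximizing over $k$ gives $\epsilon\lesssim\kappa^2\bar q^2+\zeta_0$. The last term above is thus $\lesssim\kappa^2+\zeta_0v_k$, and averaging over $k$ proves the lemma. ∎

It now suffices to construct weights with
$$\frac1N\sum_km_k^2\lesssim R^4,\qquad V\lesssim\omega_d(R). \tag{19}$$
Reducing a distribution modulo $R$ can only increase its Euclidean norm. We may therefore estimate all $v_k$ on the small torus $\mathbb T_R$, which makes the designs independent of $M$.

For symmetric weights, $v_k=S_{kk}$. In particular, the uniform nearest-neighbor weights $q_{k,k\pm e_i}=R^2$ have $m_k=2dR^2$ and, by Fourier expansion,
$$v_k\lesssim R^{-d}\sum_{\xi\in\mathbb Z^d,\ \|\xi\|_\infty\le R/2}\frac1{1+|\xi|^2}\lesssim\omega_d^{\rm bal}(R). \tag{20}$$
This provides the balanced design, and the optimal design for $d=1$.

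For $d\ge2$, we choose a sparse set $Z$ that is reachable from every node. The weights of all nodes outside $Z$ are multiplied by a large factor $\Lambda$, so that those nodes follow their neighbors closely.

Let $\alpha_k$ be the distribution of the first point of $Z$ visited from $k$. Let $\bar Q$ be the Laplacian of the walk obtained by deleting the time spent outside $Z$. Neither depends on $\Lambda$, and $\bar Q$ will be symmetric.

Realize the walks for all $\Lambda$ with the same sequence of jumps and rescaled holding times. The deleted time then vanishes as $\Lambda\to\infty$, so $P_t(k,\cdot)\to\alpha_ke^{-t\bar Q}$ for each $t>0$. By dominated convergence,
$$v_k\longrightarrow\bar v_k=\alpha_k(I+\bar Q)^{-1}\alpha_k^\top>0. \tag{21}$$
We fix a finite $\Lambda$, depending only on $d$ and $R$, such that $v_k\le2\bar v_k$ throughout $\mathbb T_R$.

### B. Design for three or more dimensions

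Here $Z$ is a union of parallel $j$-dimensional sheets, with $j=2$ for $d=3$ and $j=3$ for $d\ge4$. A sparse relay structure spreads the walk over the sheets, one coordinate at a time.

Let $a$ be a power of two with $4\le a\le R$, and put $G=a^{d-j}$. Set $a_i=a$ for $i\le d-j$, and $a_i=2$ otherwise. Let $O_i=a_i\mathbb Z+\{-1,1\}$, and define
$$Z=O_1\times\dots\times O_d,\qquad \mathcal B_i=O_1\times\dots\times O_{i-1}\times2\mathbb Z\times(R\mathbb Z)^{d-i}\quad(1\le i\le d).$$
These sets are disjoint by parity, and each has density $\lesssim1/G$. Call their union $\mathcal B$. The nonzero weights are as follows.

1. A node $k\notin\mathcal B$ with an odd coordinate gives weight $\Lambda$ to each node obtained by changing every odd coordinate by $\pm1$.
2. A node $k\notin\mathcal B$ with all coordinates even gives weight $\Lambda$ to $k\pm2e_i$, for each $i\ge2$ with $k_i\notin R\mathbb Z$.
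3. A node $k\in\mathcal B_i$ gives weight $\Lambda$ to $k\pm2e_i$. If $k_i\in a_i\mathbb Z$, it also gives weight $\Lambda a_i/R^2$ to $k\pm e_i$.
4. A node $k\in Z$ gives weight $R^2$ to $k\pm2e_i$, for each $i>d-j$.

These weights are centered and $R$-periodic. A walk started outside $\mathcal B$ reaches $\mathcal B_1$ after $\lesssim R^2$ jumps on average. It then passes through $\mathcal B_2,\dots,\mathcal B_d$ and enters $Z$, which it never leaves.

Consider the stage spent in $\mathcal B_i$. Observed on $a_i\mathbb Z$, coordinate $i$ moves to each adjacent multiple at rate $2\Lambda/a_i$ and exits the stage at rate $2\Lambda a_i/R^2$. It is therefore a simple random walk that stops at each step with probability
$$\frac{a_i^2}{a_i^2+2R^2}\asymp\Big(\frac{a_i}R\Big)^2.$$
Each step takes $\lesssim a_i^2$ jumps on average, so the stage takes $\lesssim R^2$ jumps on average. The same bound holds for the jumps made in $Z$ before time $T$. The martingale property then gives $m_k\lesssim R^2$ for every $k$.

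Given the first multiple of $a_i$ visited, the stopping position has a two-sided geometric law. Its ratio $\varrho$ satisfies $1-\varrho\asymp a_i/R$. Modulo $R$, each atom therefore has mass $\lesssim a_i/R$, conditionally on the earlier stages. Multiplying over $i$, we find
$$\max_{\ell\in Z}\alpha_k(\ell)\lesssim G/R^d\qquad(k\notin\mathcal B).$$

For $k\notin\mathcal B$, (21) now gives $\bar v_k\le\|\alpha_k\|^2\lesssim G/R^d$. For every $k$, $\bar v_k$ is at most the largest diagonal entry of $(I+\bar Q)^{-1}$. This entry is $\lesssim\omega_j^{\rm bal}(R)$, by the calculation (20) on a sheet. Hence
$$V\lesssim\frac{\omega_j^{\rm bal}(R)}G+\frac G{R^d}.$$
For $d=3$, take $a\asymp\sqrt{R\log R}$. For $d\ge4$, take $a\asymp R^{(d-2)/(2d-6)}$, where the exponent is at most one. Both choices give (19).

### C. Design for the plane

Let $\theta\le1/2$ be a power of two with $\theta\asymp(\log R)^{-1/3}$. On $\mathbb T_R$, put $J=\{1,\dots,\theta R\}$ and $Z=J\times J$. Let $\gamma=1$ on $J$ and $\gamma=\theta$ elsewhere.

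Give each horizontal nearest-neighbor edge in row $y$ the conductance $\theta R^2\gamma(y)$. Give each vertical edge in column $x$ the conductance $\theta R^2\gamma(x)$. The weight $q_{k\ell}$ equals the conductance of the edge $k\ell$ if $k\in Z$, and $\Lambda$ times that conductance otherwise. These weights are centered.

Let $\mathcal L$ be the symmetric Laplacian of the conductances, and set
$$\mathcal E(f)=\sum_{k\in Z}f_k^2+f^\top\mathcal Lf.$$
We write $\|\nabla f\|_U^2$ for the sum of squared differences over the edges within $U$, and omit $U$ for the whole torus.

On each row or column $U$, the Cauchy–Schwarz inequality gives
$$\sum_Uf^2\lesssim\theta^{-1}\sum_Jf^2+R^2\|\nabla f\|_U^2,$$
where the sum over $J$ is taken along $U$. We apply this first to the rows and columns indexed by $J$, whose union we call $\mathcal X$, and then to all rows. This yields
$$\sum_{\mathcal X}f^2\lesssim\theta^{-1}\mathcal E(f),\qquad \sum_kf_k^2+R^2\|\nabla f\|^2\lesssim\theta^{-2}\mathcal E(f). \tag{22}$$

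*Bias.* The total conductance $\tau_k$ at node $k$ has order $\theta R^2$ on $\mathcal X$ and $\theta^2R^2$ elsewhere. Thus $\sum_k\tau_k\lesssim\theta^2R^4$, and (22) gives $\sum_k\tau_kf_k^2\lesssim R^2\mathcal E(f)$.

Since all jumps have unit length, $((I+Q)m)_k=q_k$. Equivalently, $(\mathcal D+\mathcal L)m=\tau$, where $\mathcal D$ is diagonal with entries $1$ on $Z$ and $1/\Lambda$ elsewhere. Therefore
$$\sum_k\tau_km_k^2\lesssim R^2m^\top(\mathcal D+\mathcal L)m=R^2\sum_k\tau_km_k.$$
By Cauchy–Schwarz, $\sum_k\tau_km_k^2\lesssim R^4\sum_k\tau_k$. Since $\tau_k\gtrsim\theta^2R^2$, the average of $m_k^2$ is $\lesssim R^4$.

*Variance.* The matrix $\bar Q$ is the Schur complement of $\mathcal L$ onto $Z$. If $f$ is harmonic outside $Z$, meaning that $\mathcal Lf=0$ there, then $f_k=\alpha_kf_Z$ and $\mathcal E(f)=f_Z^\top(I+\bar Q)f_Z$. Thus (21) becomes
$$\bar v_k=\max\big\{f_k^2:\ \mathcal E(f)\le1,\ f\text{ harmonic outside }Z\big\}. \tag{23}$$
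Fix such an $f$.

Suppose first that $k\in Z$. Effective resistances in a square grid of side at most $R$ are $\lesssim\log R$ [15]. Equivalently, $(f_k-f_\ell)^2\lesssim\log R\,\|\nabla f\|_Z^2$ for all $\ell\in Z$. Averaging over $\ell$ gives
$$f_k^2\lesssim\frac1{\theta^2R^2}+\frac{\log R}{\theta R^2}. \tag{24}$$

Now suppose that $k$ lies at sup-norm distance $\varrho+1\ge1$ from $Z$. Let $U$ be the square of radius $\varrho$ centered at $k$. By the maximum principle and Cauchy–Schwarz, each concentric square contour $C_i$ of radius $1\le i\le\varrho$ satisfies
$$f_k^2\le\max_{C_i}f^2\lesssim\frac1i\sum_{C_i}f^2+i\,\|\nabla f\|_{C_i}^2.$$
Averaging over $\varrho/2<i\le\varrho$ gives
$$f_k^2\lesssim\frac1{|U|}\sum_Uf^2+\|\nabla f\|^2,$$
which is trivial if $\varrho=0$.

By the Poincaré inequality, the variance of $f$ on any square is $\lesssim\|\nabla f\|^2$. In particular, the means of $f$ on two nested squares of comparable sides differ by $\lesssim\|\nabla f\|$. We enlarge $U$ by successive doublings to the whole torus and apply (22), which gives
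$$f_k^2\lesssim\frac1{\theta^2R^2}\log^2\frac{2R}{\varrho+1}. \tag{25}$$

There are $\lesssim R$ nodes at each distance from $Z$, so the logarithmic factor in (25) has bounded average. Since $Z$ has density $\theta^2$, (23)–(25) yield
$$V\lesssim\frac{\theta\log R+\theta^{-2}}{R^2}\asymp\frac{(\log R)^{2/3}}{R^2}.$$
This establishes (19) in the plane.

*Proof of Theorem 2.* Let $R$ be the largest power of two not exceeding the solution $r$ of (3). Then $R\le\lambda^{1/4}$, so $R$ divides $M$. The designs above satisfy (19), and their $\bar q$ depends only on $d$ and $\lambda$. Take $\mu_0=[2L\beta(1+2\bar q)^3]^{-1}$. Lemma 5 gives
$$\zeta/\zeta_0\lesssim\omega_d(R)+R^4/\lambda\asymp\Phi_d(\lambda).$$
For uniform weights, use (20) and replace $\omega_d$ by $\omega_d^{\rm bal}$. ∎

## VI. Conclusion and perspectives

We determined the order of the best steady-state MSD of multitask diffusion LMS on a large homogeneous lattice, for fields of bounded curvature and small step-sizes. The asymmetric weights allowed by the Nash formulation give no improvement in order on a ring, a factor $(\log\lambda)^{2/9}$ in the plane, and a power of $\lambda$ in higher dimensions. For $d\ge2$, they remain an unbounded factor away from a centralized average. Long links cannot close this gap, since links of bounded length already attain the lower bound.

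Several questions remain open. The lower bounds use a lattice large enough for neighboring tasks to be well separated, and an additional slope constraint could change the rates. Our step-size threshold is independent of the network size, but we have not optimized its dependence on $\lambda$. Finally, the results do not cover measurement exchange, data-dependent weights, or the signed weights produced by spectral regularization [5]. In this model, reaching the centralized rate for $d\ge2$ requires changing recursion (2) itself.
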